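\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\dv}{\operatorname{div}}
\allowdisplaybreaks

\title{Deep Normalizing Flows Need Not Memorize:\\ Collapse onto Curves and the Failure of Universal Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generative model that can approximate every distribution is expected to reproduce its training set once regularization is removed. We show that this expectation fails for continuous normalizing flows with random feature layers, and we identify what replaces it. First, take a generic finite sample in any dimension $d\ge2$, and let the weight decay tend to zero. Without hidden biases, every limit point of the maximum likelihood estimator is a distribution without atoms, carried by an analytic curve through all the training points. With small hidden biases, the same holds for all but a small fraction of the mass. Second, consider unregularized gradient flow with slowly varying features. For a class of targets lying in a proper subspace, the loss tends to $-\infty$ while the model stays close to a Gaussian forever. Without hidden biases, this class includes every generic whitened sample of size $2\le n\le d$. In both settings the likelihood gains more from compressing empty directions than from shaping the distribution.
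\end{abstract}

\tableofcontents

\section{Introduction}

Yang \cite{yang} organizes the theory of distribution learning around a conflict. A useful model should have \emph{universal convergence}, meaning that training can bring it to any target. Applied to the empirical distribution $P_*^{(n)}$, this property forces memorization. Generalization must then happen along the way, at an early stopping time or at an intermediate regularization strength.

This picture has been established for two convex models. One is the bias-potential model, provided that its trajectory has a single limit \cite{potential}. The other is a GAN whose generator is replaced by a density \cite{gan}. It is conjectured in \cite[Section 5]{yang} that universal convergence extends to other models. For normalizing flows, that paper proposes a norm-regularized likelihood estimator and conjectures its error at a fixed regularization strength. Two questions about the far end of the path remain.

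\textbf{1. Vanishing regularization.}
The empirical negative log-likelihood is unbounded below, and many distributions besides $P_*^{(n)}$ can be approached while it diverges. Which one do the regularized minimizers select?

\textbf{2. Infinite training time.}
Does gradient flow on the likelihood converge to its target when the target is singular, as every empirical distribution is?

We answer these questions for a continuous flow \cite{node} whose layers are independently trained random feature functions. Specifically,
\begin{enumerate}
\item The model can approximate every distribution (Proposition \ref{prop:approx}), so it has the capacity to memorize.
\item As the weight decay vanishes, its global minimizers do not memorize (Theorem \ref{thm:curve}). Along subsequences, the generator converges to an analytic map that factors through one real variable. The limiting distribution lies on a curve through the sample and gives the sample itself zero mass.
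\item Gradient flow does not have universal convergence (Theorem \ref{thm:frozen}). For a class of targets that includes finite samples, spheres and smooth densities on a subspace, the model learns the subspace and stays close to a Gaussian on it.
\end{enumerate}

Section \ref{sec:frame} defines the model. Sections \ref{sec:approx}--\ref{sec:train} state the results, Section \ref{sec:disc} discusses their scope, and Section \ref{sec:proof} gives the proofs. The closest earlier works are the following.

\textbf{Likelihood on singular data}:
Dai and Wipf \cite{dai} and Loaiza-Ganem et al.\ \cite{loaiza} showed that there exist sequences of densities whose likelihoods diverge while they approach a wrong distribution on the data manifold. This is called manifold overfitting. These existence results do not say which sequence an estimator or a training rule follows, and that is the question we address. Koehler et al.\ \cite{koehler} analyzed the implicit bias of gradient flow for linear VAEs. Statistical rates for likelihood-trained flows with regular target densities are given in \cite{marzouk}.

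\textbf{Memorization}:
For diffusion and flow matching models, the exact empirical minimizer reproduces the sample. Recent work explains how training dynamics \cite{bonnaire}, minimum-norm shallow denoisers \cite{zeno} or a fixed derivative penalty \cite{ruthotto} lead to other outputs. Those models use regression losses. In Theorem \ref{thm:curve} the loss is the likelihood, and the penalty tends to zero.

\textbf{Large depth}:
In supervised learning, Jacot \cite{jacot} showed that very deep homogeneous networks with weight decay fit a finite data set with approximately rank one. The optimal networks were described there as a long bottleneck between two short transitions; see also \cite{kaiser}. Theorem \ref{thm:curve} is a counterpart for invertible networks. Here the loss itself rewards losing rank, and the main task is to prove that the last direction survives. Long-time limits of neural ODEs, including the exchange of depth for weight decay, are studied in \cite{esteve}. Our parametrization is that of \cite{barboni}, where local convergence is proved for regression.

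\section{Framework}
\label{sec:frame}

\subsection{Function and distribution representation}

We use the sigmoid
\[
\sigma(t)=\int_{-\infty}^t e^{-s^2/2}\,ds .
\]
Let $\rho$ be the law of independent $w\sim\N(0,\omega^2I_d)$ and $b\sim\N(0,\kappa^2)$, where $\omega>0$ and $0\le\kappa\le1$. The case $\kappa=0$ is a layer without hidden biases. For $a\in L^2(\rho,\R^d)$, with norm $\|a\|$, define
\[
u_a(x)=\E_\rho\big[a(w,b)\,\sigma(w\cdot x+b)\big].
\]
A parameter of the flow is a path $a=(a_\tau)\in L^2([0,1],L^2(\rho,\R^d))$. It defines the generator and the modeled distribution
\[
G_a(x_0)=x_1,\qquad \frac{d}{d\tau}x_\tau=u_{a_\tau}(x_\tau),\qquad P_a=G_a\#\N ,
\]
where $\N$ is the unit Gaussian on $\R^d$. Each depth has its own coefficients, as in a residual network. This differs from \cite[Definition 3]{yang}, where depth is an extra input to the features.

\subsection{Loss and test error}

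Up to a constant, the negative log-likelihood of a compactly supported target $P_*$ is
\begin{equation}
\label{eq:loss}
L(a)=\int\Big[\frac{|x_0|^2}{2}+\int_0^1\dv u_{a_\tau}(x_\tau)\,d\tau\Big]dP_*(x_1).
\end{equation}
We write $L^{(n)}$ when the target is $P_*^{(n)}=\frac1n\sum_i\delta_{x_i}$.

Besides $W_2$, we use the bounded Lipschitz distance $d_{BL}$. It tests against $1$-Lipschitz functions bounded by $1$, so $d_{BL}\le W_2$. The Euclidean ball of radius $r$ about $x$ is $\B_r(x)$, and $\B_r=\B_r(0)$.

\section{Universal Approximation Theorem}
\label{sec:approx}

\begin{proposition}
\label{prop:approx}
For every $\omega>0$ and $\kappa\in[0,1]$, the distributions $P_a$ are weakly dense in the space of probability measures on $\R^d$.
\end{proposition}

The proof is a standard splitting argument, as in \cite{li}. We include it to confirm that the failures below do not come from limited expressivity, even when $\kappa=0$.

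\section{Memorization}
\label{sec:mem}

Consider the regularized estimator
\begin{equation}
\label{eq:reg}
\min_a\ L^{(n)}(a)+\frac\lambda2\int_0^1\|a_\tau\|^2d\tau .
\end{equation}
For each $\lambda>0$ choose any minimizer, and denote its generator and distribution by $G_\lambda$ and $P_\lambda$.

\begin{theorem}[Collapse onto a curve]
\label{thm:curve}
Let $d\ge2$, $n\ge2$ and $\omega>0$. Assume that $x_i\ne\pm x_j$ for $i\ne j$.
\begin{enumerate}
\item There is $\kappa_0>0$, depending only on $d$, such that for $\kappa\le\kappa_0$ the minimum in (\ref{eq:reg}) equals
\[
-\frac{(d-1)\,\omega^2}{2\lambda\sqrt{1+2\kappa^2}}+O(1)\qquad\text{as }\lambda\to0 .
\]
\item Let $\kappa=0$. Every sequence $\lambda\to0$ has a subsequence along which
\[
G_\lambda\to\gamma\circ\phi\quad\text{locally uniformly},\qquad W_2(P_\lambda,P_\infty)\to0 ,
\]
where $\phi:\R^d\to\R$ and $\gamma:\R\to\R^d$ are real analytic and $P_\infty=(\gamma\circ\phi)\#\N$. The curve $\gamma(\phi(\R^d))$ passes through all the training points, and $P_\infty$ has no atoms.
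\item For every $\eta>0$ there are $\kappa_\eta>0$ and a ball $\B$ with $\N(\B)\ge1-\eta$, both depending also on $\omega$ and the sample, such that the following holds for $\kappa\le\kappa_\eta$. Every sequence $\lambda\to0$ has a subsequence along which $G_\lambda\to\gamma\circ\phi$ uniformly on $\B$, where $\phi$ is analytic and real valued, and $\gamma$ is analytic on an interval. The curve $\gamma(\phi(\B))$ passes through all the training points, and $(\gamma\circ\phi)\#(\N|_\B)$ has no atoms.
\end{enumerate}
\end{theorem}

The condition on the sample holds almost surely if the points are drawn independently from a distribution without atoms.

\begin{corollary}[No memorization]
\label{cor:nomem}
Under the conditions of Theorem \ref{thm:curve}, the memorized mass
\[
\lim_{r\to0}\ \limsup_{\lambda\to0}\ P_\lambda\Big(\bigcup_{i=1}^n\B_r(x_i)\Big)
\]
is zero if $\kappa=0$, and is at most $\eta$ if $\kappa\le\kappa_\eta$.
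\end{corollary}

Hence the end of the regularization path is one-dimensional, whatever the dimension of the distribution that produced the sample.

The mechanism can be described informally. The likelihood rewards contraction of volume at the training points, and a field of given norm contracts most efficiently when all the points sit at one place. They cannot be contracted together in every direction, since distinct data points must be recovered at the output. However, $n$ points can be placed on a short line segment, and then the other $d-1$ directions can be contracted indefinitely. Concentrating mass at individual points would require spreading them apart, which forfeits part of this reward. So the distribution along the line stays regularized at order one, however small $\lambda$ is.

\begin{remark}
\label{rem:critical}
The proof of parts 2 and 3 applies to any family of critical points of (\ref{eq:reg}) whose objective stays within a constant of the minimum. In that case $\kappa_\eta$ and $\B$ also depend on this constant. After rescaling depth, the limit $\lambda\to0$ is the same as the limit of large depth with a fixed weight decay.
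\end{remark}

\section{Training}
\label{sec:train}

We now remove the penalty and train all layers by gradient flow from the identity map:
\begin{equation}
\label{eq:gf}
\partial_ta=-\nabla L(a),\qquad a|_{t=0}=0 .
\end{equation}
The gradient is taken in $L^2([0,1],L^2(\rho,\R^d))$. Denote the generator and distribution at time $t$ by $G_t$ and $P_t$.

\begin{assumption}
\label{ass}
The target $P_*$ is supported in $\B_R\cap(\R^k\times\{0\})$, where $1\le k<d$, and has identity covariance on $\R^k$. It is invariant under a group $\mathcal G\subset O(k)$ that fixes no nonzero vector and commutes only with scalar matrices. If $\kappa>0$, we also require $-I\in\mathcal G$.
\end{assumption}

For every $\kappa$, the examples include the uniform distributions on $\{\pm1\}^k$ and on the sphere of radius $\sqrt k$. They also include the $k$-fold product of any symmetric, compactly supported law with unit variance.

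\begin{theorem}[Failure of universal convergence]
\label{thm:frozen}
Given Assumption \ref{ass}, put $\varepsilon=\omega\sqrt d=(\E|w|^2)^{1/2}$. There are constants $\varepsilon_0,c,C>0$, depending only on $k$ and $R$, such that the following holds if $\varepsilon\le\varepsilon_0$. The solution of (\ref{eq:gf}) exists for all $t\ge0$, its loss is at most $L(0)-c(d-k)\omega^2t$, and
\[
\sup_{t\ge0}\ d_{BL}\big(\mathrm{pr}\#P_t,\ \N_k\big)\le C\varepsilon,\qquad
\limsup_{t\to\infty}\ d_{BL}\big(P_t,\ \N_k\times\delta_0\big)\le C\varepsilon .
\]
Here $\mathrm{pr}$ is the projection onto $\R^k$, and $\N_k$ is the unit Gaussian on $\R^k$. In particular, $\inf_{t\geq0}W_2(P_t,P_*)>0$ if $\varepsilon$ is small enough.
\end{theorem}

On a bounded time interval, it is natural that slowly varying features behave almost linearly. The content of the theorem is that this remains true for all time, although the parameter diverges and the model is universal. No early stopping time recovers the target either.

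\begin{corollary}
\label{cor:simplex}
Let $\kappa=0$ and $2\le n\le d$. Take any $n$ affinely independent points, centered and whitened within their span. If $\varepsilon$ is below a threshold depending only on $n$, then gradient flow on $L^{(n)}$ drives the loss to $-\infty$, while $\inf_{t\ge0}W_2(P_t,P_*^{(n)})>0$.
\end{corollary}

\section{Discussion}
\label{sec:disc}

Universal approximation does not determine the outcome of likelihood training. For the flows studied here, neither vanishing regularization nor infinite training time has to produce memorization. Each can produce a different failure, in which the empty directions are compressed and the remaining ones are left underfitted. Theorem \ref{thm:frozen} also shows that manifold overfitting occurs along an actual training trajectory on the population loss.

The results have the following limits.
\begin{itemize}
\item Architecture: We use infinitely wide layers, one particular sigmoid, and independent coefficients at each depth. Features that take depth as an input are not covered.
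\item Large hidden biases: Theorem \ref{thm:curve} needs $\kappa$ to be zero or small. We have not proved that the whole limit is free of atoms for any fixed $\kappa>0$.
\item Sample size: Theorem \ref{thm:curve} fixes $n$ and lets $\lambda\to0$. It does not say how small $\lambda$ must be for the collapse to appear, and it is compatible with good generalization at moderate $\lambda$.
\item General training dynamics: Theorem \ref{thm:frozen} uses symmetry and a small feature scale. The limit of gradient flow on an arbitrary sample remains open.
\end{itemize}

\section{Proofs}
\label{sec:proof}

\subsection{Preliminaries}

Replace $(x,w,a)$ by $(\omega x,w/\omega,\omega a)$. From now on $w\sim\N(0,I)$, the base distribution is $\N(0,\omega^2I)$, and the first term in (\ref{eq:loss}) is $|x_0|^2/(2\omega^2)$. The weight decay becomes $\lambda/\omega^2$ and the training time becomes $\omega^2t$.

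For $0\le j\le3$ we have $|\sigma^{(j)}(t+is)|\le C(1+|s|^3)e^{s^2/2}$. By Cauchy--Schwarz, $u_a$ is holomorphic on the strip $\mathcal S=\{y\in\C^d:|\operatorname{Im}y|<1/4\}$, and
\begin{equation}
\label{eq:smooth}
|\nabla^ju_a(y)|\le C\|a\|\qquad(y\in\mathcal S,\ 0\le j\le3).
\end{equation}
For real $x,y$, a Gaussian integral gives
\begin{equation}
\label{eq:Gamma}
\Gamma(x,y):=\E\big[\sigma'(w\cdot x+b)\sigma'(w\cdot y+b)\big]
=\big[(1+\kappa^2+|x|^2)(1+\kappa^2+|y|^2)-(\kappa^2+x\cdot y)^2\big]^{-1/2}.
\end{equation}
Put
\[
h(r)=\big(1+2\kappa^2+(1+\kappa^2)r^2\big)^{-1/2},\qquad h_0=h(0),
\]
so that $\Gamma(0,y)=h(|y|)$. For any matrix $B$, Gaussian integration by parts shows that
\begin{equation}
\label{eq:linear}
a=\sigma'(b)Bw\quad\Longrightarrow\quad u_a(y)=h(|y|)By,\qquad\|a\|^2=h_0|B|_F^2 .
\end{equation}
Since $\E\,\sigma(w\cdot y+b)=\sigma(0)$ for all $y$, a constant $a$ gives a constant field.

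Write $u=u_{a_\tau}$. Along the trajectory $x$ that ends at a data point, define the adjoint variable
\begin{equation}
\label{eq:adjoint}
\dot p=-\nabla u(x)^Tp+\nabla\dv u(x),\qquad p(0)=x(0)/\omega^2 .
\end{equation}
A variation $\hat u$ of the field changes the trajectory by a vector $\hat x$ that solves $\dot{\hat x}=\nabla u\,\hat x+\hat u$ and vanishes at the final depth. Integrating $\frac{d}{d\tau}(p\cdot\hat x)$ shows that the loss of this data point changes by $\int(\dv\hat u-p\cdot\hat u)\,d\tau$. Hence
\begin{equation}
\label{eq:grad}
-\nabla L(a)_\tau=\int\big[p(\tau)\,\sigma(w\cdot x(\tau)+b)-w\,\sigma'(w\cdot x(\tau)+b)\big]dP_* .
\end{equation}
By (\ref{eq:smooth}), this map is Lipschitz on bounded subsets of $C([0,1],L^2(\rho,\R^d))$.

The objective in (\ref{eq:reg}) is coercive, since $L^{(n)}(a)\ge-C\int\|a_\tau\|\,d\tau$. If parameters converge weakly, then the trajectories converge uniformly, and so the losses converge. Therefore minimizers exist.

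\subsection{Universal approximation theorem}

\begin{proof}[Proof of Proposition \ref{prop:approx}]
Let $\mathcal F$ be the closure of $\{G_a\}$ under locally uniform convergence. It is closed under composition and contains the translations. So it contains the flows of the fields $u_a(\cdot-c)$ and, by the Lie--Trotter formula, the flows of their finite sums.

These sums are dense among continuous fields on each compact set. Indeed, suppose that a compactly supported signed measure annihilates all their components. Then it annihilates $\sigma(w\cdot(x-c))$ for all $w$ and $c$, and hence $\sigma(w\cdot x+b)$ for all $w$ and $b$. Such a measure is zero by \cite[Lemma 1]{cybenko}. It follows that $\mathcal F$ contains the flow of every smooth, compactly supported, time-dependent field.

Let $q_0$ be the base density, and let $q_1$ be a smooth positive density equal to $q_0$ outside a compact set. Write $q_0-q_1=\dv J$, with $J$ smooth and compactly supported. As in \cite{moser}, the field $J/((1-\tau)q_0+\tau q_1)$ transports $q_0$ to $q_1$. Such densities $q_1$ are weakly dense.
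\end{proof}

\subsection{Memorization}

Put $T=\omega^2/\lambda$, rescale depth by $s=T\tau$, and divide $a$ by $T$. Problem (\ref{eq:reg}) becomes the minimization of
\[
J_T(a)=\frac1n\sum_{i=1}^n\Big[\frac{|z_i|^2}{2\omega^2}+\int_0^T\dv u_s(x_i(s))\,ds\Big]+\frac12\int_0^T\|a_s\|^2ds ,
\]
where $u_s=u_{a_s}$, $x_i(T)=x_i$ and $z_i=x_i(0)$. Let $\alpha^2=(d-1)h_0$. Constants in this subsection may depend on $d$, $\omega$ and the sample. They do not depend on $T\ge2$, on $s$, or on $\kappa\le\kappa_0$.

\subsubsection*{A two-point inequality}

For $x\ne y$, let $e=(x-y)/|x-y|$ and $\Pi_e=I-ee^T$. Define
\[
A=\frac{\sigma'(w\cdot x+b)+\sigma'(w\cdot y+b)}2,\qquad
\bar A=\int_0^1\sigma'\big(w\cdot(y+t(x-y))+b\big)dt,
\]
\[
\xi_{xy}=A\,\Pi_ew+(A-\bar A)(w\cdot e)\,e .
\]
Then
\begin{equation}
\label{eq:xi}
\langle\xi_{xy},a\rangle=\frac{\dv u_a(x)+\dv u_a(y)}2-\frac{(x-y)\cdot(u_a(x)-u_a(y))}{|x-y|^2}.
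\end{equation}
This is the average rate of change of log-volume at the two points, minus the rate of change of their log-distance.

\begin{lemma}
\label{lem:two}
There are $c,C,\kappa_0>0$, depending only on $d\ge2$, such that for $\kappa\le\kappa_0$ and all $x\ne y$,
\[
\|\xi_{xy}\|^2\le\alpha^2-c\min(1,|x|^2+|y|^2),\qquad
\|\xi_{xy}-\sigma'(b)\Pi_ew\|\le C(|x|+|y|).
\]
\end{lemma}

\begin{proof}
The second bound holds because $\sigma'$ is Lipschitz. We prove the first.

\emph{Near the origin.} The trapezoid rule gives $|A-\bar A|\le C|w|^2|x-y|^2$. Also $\E_b\,\sigma'(b+t)^2=h_0e^{-t^2/(1+2\kappa^2)}\le h_0e^{-t^2/3}$. By convexity of the square,
\[
\alpha^2-\|\xi_{xy}\|^2\ge\frac{h_0}2\,\E\Big[|\Pi_ew|^2\big(2-e^{-(w\cdot x)^2/3}-e^{-(w\cdot y)^2/3}\big)\Big]-C|x-y|^4 .
\]
Since $\E|\Pi_ew|^2(w\cdot x)^2\ge(d-1)|x|^2$, the bound follows when $|x|^2+|y|^2\le r_0^2$, for some small $r_0=r_0(d)$.

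\emph{Away from the origin.} Both $\alpha^2$ and $\|\xi_{xy}\|^2$ differ by at most $C\kappa$ from their values at $\kappa=0$, uniformly in $x,y$. So it suffices to find a positive gap for $\kappa=0$ and $|x|^2+|y|^2\ge r_0^2$. We claim that
\begin{equation}
\label{eq:trap}
|A-\bar A|\le\min\big(\tfrac12,\,1-A\big).
\end{equation}

Write $t_1=w\cdot x$ and $t_2=w\cdot y$. Unimodality of $\sigma'$ gives
\[
A-\bar A\le\tfrac12|\sigma'(t_1)-\sigma'(t_2)|\le\min\big(\tfrac12,1-A\big).
\]
Clearly $\bar A-A\le1-A$. If $t_1t_2\ge0$, monotonicity gives $\bar A-A\le\frac12$.

If $t_1t_2<0$, then $\bar A\le\frac12(M(|t_1|)+M(|t_2|))$, because $M(l)=\frac1l\int_0^l\sigma'$ is decreasing. It remains to check that $M(l)-\sigma'(l)\le\frac12$. With $v=l^2/2$ and the decreasing coefficients $c_j=(2j)!!/(2j+1)!!$, we have $M(l)=e^{-v}\sum_{j\ge0}c_jv^j/j!$. Therefore
\[
e^v\Big(M(l)-\sigma'(l)-\frac12\Big)\le-\frac12+\frac v6+\frac{v^2}{60}-\frac{v^3}{140}-\frac{v^4}{260}.
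\]
For $v\le7/3$, the first three terms have a negative sum. For $v\ge7/3$, use $v^2/60\le v^3/140$ and $v/6\le\frac12+v^4/260$. This proves (\ref{eq:trap}).

Treating $A\le\frac12$ and $A\ge\frac12$ separately, (\ref{eq:trap}) yields $(A-\bar A)^2\le\frac13(1-A^2)$. Thus
\[
\alpha^2-\|\xi_{xy}\|^2\ge\E\Big[\big(|\Pi_ew|^2-\tfrac13(w\cdot e)^2\big)(1-A^2)\Big].
\]
Now $A^2=\E_q\cos(w\cdot q)$ with $q=Z_1X_1+Z_2X_2$. Here $Z_1,Z_2$ are standard normal, $X_1,X_2$ are uniform on $\{x,y\}$, and all four are independent. For a unit vector $\nu$ and $v=|q|^2/2$,
\[
\E_w\big[(w\cdot\nu)^2(1-\cos w\cdot q)\big]=1-e^{-v}+(q\cdot\nu)^2e^{-v}.
\]
Since $d\ge2$, it follows that
\[
\alpha^2-\|\xi_{xy}\|^2\ge\tfrac23\,\E_q\big[1-(1+v)e^{-v}\big].
\]
The integrand is nonnegative and increasing in $v$. The event that $X_1$ and $X_2$ both equal the longer of $x,y$ gives a positive lower bound depending only on $r_0$.
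\end{proof}

\subsubsection*{The optimal value}

Write $\xi_{ij}=\xi_{x_i(s)x_j(s)}$. Integrating (\ref{eq:xi}) and completing the square gives the exact identity
\begin{align}
\label{eq:identity}
J_T(a)+\frac{\alpha^2T}2=\binom n2^{-1}\sum_{i<j}\Big\{&\frac12\int_0^T\big(\|a_s+\xi_{ij}\|^2+\alpha^2-\|\xi_{ij}\|^2\big)ds\notag\\
&+\Big(\frac{|z_i|^2+|z_j|^2}{4\omega^2}-\log|z_i-z_j|\Big)+\log|x_i-x_j|\Big\}.
\end{align}
By Lemma \ref{lem:two}, every term on the right is bounded below.

Let $\Omega$ be the set of configurations $(y_i)$ with $y_i\ne\pm y_j$ for $i\ne j$. It is open and connected, since its complement is a finite union of subspaces of codimension $d\ge2$.

On $\Omega$, the Gram matrix of the functions $\sigma(w\cdot y_i+b)$ in $L^2(\rho)$ is positive definite. To see this, restrict a linear relation to $b=0$ and $w=tw_0$, with the numbers $|w_0\cdot y_i|$ distinct, and differentiate in $t$. Gaussians of different widths are linearly independent, so all coefficients with $w_0\cdot y_i\ne0$ vanish. At most one coefficient remains, and it vanishes because $\sigma>0$. By continuity, the inverse Gram matrix is bounded on compact subsets of $\Omega$, uniformly in $\kappa$.

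\begin{proof}[Proof of Theorem \ref{thm:curve}, part 1]
The lower bound $J_T\ge-\alpha^2T/2-C$ follows from (\ref{eq:identity}). For the upper bound, fix a unit vector $e$ and put $S=T-1$. On $[0,S]$ take
\[
a_s=\sigma'(b)\big(-\Pi_e+\beta_0(s)ee^T\big)w,\qquad
\beta_0(s)=-\beta_0(S-s)=-\frac1{h(n)(1+s)}\quad(s<S/2).
\]
On the axis $\R e$, the flow is $\dot y=\beta_0h(|y|)y$. The trajectory that starts at the point $ie$, for $1\le i\le n$, satisfies $y(s)=y(S-s)$, and $|y(s)|\le n/(1+s)$ for $s\le S/2$. By (\ref{eq:linear}),
\[
\frac12\|a_s\|^2+\dv u_s(y)=-\frac{\alpha^2}2+(d-1)\big(h_0-h(|y|)\big)+\frac{h_0}2\beta_0^2+\beta_0\big(h(|y|)+|y|h'(|y|)\big).
\]
The last term integrates to zero by symmetry. The two middle terms have bounded integrals.

On $[S,T]$, move the configuration $(ie)_{i=1}^n$ to the sample along a fixed smooth path in $\Omega$. Inverting the Gram matrix realizes this motion with bounded $a_s$. Hence $\min J_T\le-\alpha^2T/2+C$.
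\end{proof}

\subsubsection*{The structure of minimizers}

Let $a$ be a minimizer. Each term in (\ref{eq:identity}) is now also bounded above, so
\[
|z_i|\le C,\qquad|z_i-z_j|\ge1/C,\qquad\int_0^T\big(\|a_s+\xi_{ij}\|^2+\min(1,|x_i(s)|^2)\big)ds\le C .
\]
The set of depths where $|x_i(s)|>1$ has bounded measure, and $|\dot x_i|\le C(1+\|a_s+\xi_{12}\|)$. Hence $m(s):=\max_i|x_i(s)|\le C$.

Define
\[
\Delta(s)=m(s)+\max_{i<j}\|a_s+\xi_{ij}\|,\qquad\delta(s)=|x_1(s)-x_2(s)|,\qquad\beta=\dot\delta/\delta .
\]
Let $e_{ij}(s)$ be the direction of $x_i(s)-x_j(s)$, and put $e=e_{12}$ and $\Pi=\Pi_e$. We have $\delta\le2m\le2\Delta$, and $\delta(0),\delta(T)$ are bounded above and below. The second bound of Lemma \ref{lem:two} and (\ref{eq:linear}) give
\begin{equation}
\label{eq:defect}
\int_0^T\Delta^2ds\le C,\qquad\|a_s+\sigma'(b)\Pi w\|\le C\Delta,\qquad|\Pi e_{ij}|\le C\Delta .
\end{equation}

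The field $-h(|y|)\Pi y$ is odd. So (\ref{eq:smooth}) and (\ref{eq:defect}) imply, for $y\in\mathcal S$,
\begin{equation}
\label{eq:jac}
\nabla u_s(y)=-h_0\Pi+N_s+O(|y|^2+\Delta|y|),\qquad|\nabla^2u_s(y)|\le C(\Delta+|y|),
\end{equation}
where $N_s$ is a real matrix with $|N_s|\le C\Delta$. Averaging over the segment between $x_1(s)$ and $x_2(s)$ gives $\beta=e^TN_se+O(\Delta^2)$.

Let $\nu\in\C^d$ be a unit vector and put $\theta=|\Pi\nu|$. Then $|\nu^*N_s\nu-e^TN_se|\le C\Delta\theta$. Therefore, for $y\in\mathcal S$ with $|y|\le K\Delta$,
\[
\big|\operatorname{Re}\nu^*\nabla u_s(y)\nu-\beta+h_0\theta^2\big|\le C\Delta\theta+C_K\Delta^2 ,
\]
and in particular
\begin{equation}
\label{eq:onesided}
\operatorname{Re}\nu^*\nabla u_s(y)\nu\le\beta-\frac{h_0}2\theta^2+C_K\Delta^2 .
\end{equation}
Taking $\nu=e_{ij}$ in the two-sided estimate gives $\big|\frac d{ds}\log|x_i(s)-x_j(s)|-\beta\big|\le C\Delta^2$. Hence $|x_i(s)-x_j(s)|\le C\delta(s)$ for all $s$.

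The next lemma uses stationarity. When $\kappa=0$, it says that the field has a simple form on all of $\R^d$, up to an error that is integrable in depth.

\begin{lemma}
\label{lem:structure}
For almost every $s$,
\[
u_s(y)=c_s+h(|y|)B_sy+u_{\zeta_s}(y),
\]
where $c_s\in\R^d$, $|B_s+\Pi|\le C\Delta$, $\nabla u_{\zeta_s}(0)=0$ and $\|\zeta_s\|\le C\Delta(\kappa+m)$.
\end{lemma}

\begin{proof}
Let $p_i$ solve (\ref{eq:adjoint}) along $x_i(s)$. By (\ref{eq:grad}), stationarity reads
\begin{equation}
\label{eq:stat}
a_s=\frac1n\sum_i\big[p_i\,\sigma(w\cdot x_i(s)+b)-w\,\sigma'(w\cdot x_i(s)+b)\big].
\end{equation}

We first bound $p_i$. On a final interval of fixed small length, the configuration stays in a compact subset of $\Omega$. At some depth in this interval, (\ref{eq:stat}) holds and $\|a_s\|\le C$. Inverting the Gram matrix gives $|p_i|\le C$ at that depth, and then (\ref{eq:adjoint}) gives $|p_i(T)|\le C$.

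The vector $q=\delta p_i$ satisfies
\[
\dot q=\big(\beta I-\nabla u_s(x_i(s))^T\big)q+\delta\,\nabla\dv u_s(x_i(s)).
\]
By (\ref{eq:jac}) and (\ref{eq:onesided}), $\frac d{ds}|q|\ge-C\Delta^2(|q|+1)$. Integrating backward from $T$ yields
\[
|p_i(s)|\le C/\delta(s).
\]
Let $\bar p=\frac1n\sum_ip_i$. Taking expectations in (\ref{eq:stat}) gives $\E a_s=\sigma(0)\bar p$. So $|\bar p|\le C\Delta$ by (\ref{eq:defect}).

Write $\sigma(b+t)=\sigma(0)+\sigma'(b)t+\chi(t)$. Then $|\chi(0)|\le|b|$ and $|\chi'(t)|\le|b||t|+t^2/2$. Equation (\ref{eq:stat}) becomes
\[
a_s=\sigma(0)\bar p+\sigma'(b)Bw+\zeta,\qquad B=\frac1n\sum_ip_i\,x_i(s)^T-I,
\]
\[
\zeta=\bar p\,\chi(w\cdot x_1(s))+\frac1n\sum_i\Big[p_i\big(\chi(w\cdot x_i(s))-\chi(w\cdot x_1(s))\big)-w\chi'(w\cdot x_i(s))\Big].
\]
Since $|p_i||x_i(s)-x_1(s)|\le C$ and $m\le\min(C,\Delta)$, we obtain $\|\zeta\|\le C\Delta(\kappa+m)$.

Finally, absorb into $B$ the orthogonal projection of $\zeta$ onto the functions of the form $\sigma'(b)B'w$. This does not increase $\|\zeta\|$, and it makes $\nabla u_\zeta(0)=0$. The bound on $B+\Pi$ follows from (\ref{eq:defect}) and (\ref{eq:linear}).
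\end{proof}

\subsubsection*{Compactness of the generators}

For $s_0\le s$, define the rescaled flow map
\[
\Phi_{s_0,s}(q)=\frac{y(s)-x_1(s)}{\delta(s)},\qquad\text{where }\dot y=u_s(y),\quad y(s_0)=x_1(s_0)+\delta(s_0)q .
\]

\begin{lemma}
\label{lem:compact}
For every $M\ge1$ there are $M',c_M,C_M,\kappa^{(M)}>0$ such that the following holds for $\kappa\le\kappa^{(M)}$ and $0\le s_0\le s\le T$. The map $\Phi_{s_0,s}$ extends holomorphically to the complex $c_M$-neighborhood of $\B_M$, where it is bounded by $M'+1$. Moreover,
\begin{equation}
\label{eq:flat}
\int_{s_0}^T|\Pi(s)\Phi_{s_0,s}(q)|^2ds\le C_M\qquad(q\in\B_M).
\end{equation}
If $\kappa=0$, then also $|G_a(z)|\le|z|+C$ for all $z\in\R^d$.
\end{lemma}

\begin{proof}
\emph{Real trajectories.} Put $v=y-x_1(s)$ and suppose $v\ne0$. Let $r=|v|$, $\nu=v/r$ and $\theta=|\Pi\nu|$. We use the Lyapunov function
\[
\ell(r)=\int_1^r\frac{h_0}{t\,h(t)}\,dt .
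\]
The difference $\ell(r)-\log r$ is increasing, and it is bounded on each interval $(0,K]$. By Lemma \ref{lem:structure},
\[
\dot v=h(|y|)Bv+\big(h(|y|)-h(|x_1(s)|)\big)Bx_1(s)+\big(u_\zeta(y)-u_\zeta(x_1(s))\big).
\]
We estimate the three contributions to $\frac d{ds}\ell(r)=h_0\,\nu\cdot\dot v/(rh(r))$, using $rh(r)\ge c\min(1,r)$.

\begin{itemize}
\item The function $\log h$ is Lipschitz, so $|h(|y|)/h(r)-1|\le Cm$. Also $|\nu^TB\nu|\le\theta+C\Delta$ and $h_0B=\nabla u_s(0)$. By (\ref{eq:onesided}), the first contribution is at most $\beta-\frac{h_0}2\theta^2+C\Delta\theta+C\Delta^2$.
\item We have $|h(|y|)-h(|x_1(s)|)|\le C\min(1,r)$ and $|\nu\cdot Bx_1(s)|\le(\theta+C\Delta)m$. The second contribution is at most $C\Delta\theta+C\Delta^2$.
\item Since $\nabla u_\zeta(0)=0$, we have $|u_\zeta(y)-u_\zeta(x_1(s))|\le C\|\zeta\|\min(1,r)\min(1,r+m)$. The third contribution is at most $C\Delta^2+C\kappa\Delta r$.
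\end{itemize}
Absorbing the terms $C\Delta\theta$ gives
\begin{equation}
\label{eq:lyap}
\frac d{ds}\big(\ell(r)-\log\delta\big)\le C\Delta^2+C\kappa\Delta r .
\end{equation}

Suppose that $r(s_0)\le M\delta(s_0)$. As long as $\kappa r\le\delta$, the right side of (\ref{eq:lyap}) is at most $C\Delta^2$. Since $\delta\le C$, integration then gives $r(s)\le M'\delta(s)$, where $M'\ge M$ is independent of $\kappa$. With $\kappa^{(M)}=\min(\kappa_0,1/(2M'))$, continuity shows that the condition $\kappa r\le\delta$ never fails.

If $\kappa=0$, then (\ref{eq:lyap}) gives $\ell(r(T))\le\ell(r(0))+C$ for every trajectory. In this case $\ell(r)=r+O(1)$ for $r\ge1$, which proves the linear bound on $G_a$.

\emph{Flatness.} The trajectories just considered satisfy $|y|\le(1+2M')\Delta$. Applying (\ref{eq:onesided}) along the segment from $x_1(s)$ to $y$, we get, for $\Phi=\Phi_{s_0,s}(q)$,
\[
\frac d{ds}|\Phi|^2\le-h_0|\Pi\Phi|^2+C_M\Delta^2 .
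\]
Integration proves (\ref{eq:flat}).

\emph{Complex extension.} Let $\tilde y$ be a complex solution starting near $y(s_0)$, and put $g=(\tilde y-y)/\delta$. Choose a constant $c_1\in(0,1]$ with $c_1\sup\delta<1/4$. As long as $|g|\le c_1$, the segment from $y$ to $\tilde y$ lies in $\mathcal S$, and its points have norm at most $C_M\Delta$. Then (\ref{eq:onesided}) gives
\[
\frac d{ds}|g|\le C_M\Delta^2|g| .
\]
So if $|g(s_0)|\le c_M$ with $c_M$ small enough, the solution exists up to depth $T$ with $|g|\le c_1$. It depends holomorphically on its initial value.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:curve}, parts 2 and 3]
First let $\kappa=0$, so that Lemma \ref{lem:compact} applies for every $M$. By (\ref{eq:flat}), there is a depth $s_T$ such that
\[
\int_{\B_1}|\Pi(s_T)\Phi_{0,s_T}(q)|^2dq\le C/T .
\]
Pass to a subsequence along which $z_i\to z_i^\infty$, $\delta(0)\to\delta_\infty>0$ and $e(s_T)\to e_\infty$. By Montel's theorem and a diagonal argument, we may also assume that
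\[
\Phi_{0,s_T}\to Q,\qquad\Phi_{s_T,T}\to H
\]
locally uniformly, where $Q$ and $H$ are real analytic on $\R^d$.

The analytic map $\Pi_{e_\infty}Q$ vanishes on $\B_1$, and hence everywhere. Define
\[
\phi(z)=e_\infty\cdot Q\Big(\frac{z-z_1^\infty}{\delta_\infty}\Big),\qquad
\gamma(t)=x_1+|x_1-x_2|\,H(te_\infty).
\]
Since $\Phi_{0,T}=\Phi_{s_T,T}\circ\Phi_{0,s_T}$, the generators converge locally uniformly to $\gamma\circ\phi$.

Each generator maps $z_i$ to $x_i$, so $\gamma(\phi(z_i^\infty))=x_i$ for every $i$. In particular, the analytic map $\gamma\circ\phi$ is not constant. Its level sets therefore have Lebesgue measure zero, and $P_\infty$ has no atoms. The bound $|G_a(z)|\le|z|+C$ and dominated convergence give convergence of the generators in $L^2$ of the base distribution. This implies convergence in $W_2$.

For part 3, choose a ball $\B$ with base measure at least $1-\eta$, so large that the points $z_i$ lie in a fixed compact subset of its interior. Choose $M\ge1$ so that $(\B-z_1)/\delta(0)\subset\B_{M-1}$. Both choices are uniform in $T$ and $\kappa\le\kappa_0$. Let $\kappa_\eta=\min(\kappa^{(M)},\kappa^{(M'+2)})$. The same argument now applies, with $Q$ defined on $\B_M$ and $H$ defined on $\B_{M'+2}$.
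\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:nomem}]
Suppose that the memorized mass exceeds $\eta$. Then there are $c>0$, $r_j\to0$ and $\lambda_j\to0$ such that $G_{\lambda_j}$ maps a subset of $\B$ with base measure at least $c$ into $\bigcup_i\B_{r_j}(x_i)$. Along a subsequence from part 3, the limit gives the training set mass at least $c$. This contradicts the absence of atoms. When $\kappa=0$, the argument applies for every $\eta>0$.
\end{proof}

\subsection{Training}

\begin{proof}[Proof of Theorem \ref{thm:frozen}]
We use the normalized variables and training time. Put $D=d-k$, and split vectors as $y=(y',y'')\in\R^k\times\R^D$. A data trajectory ends at $x(1)=\omega X_*$, where $X_*$ has the original target law. We write $\E_*$ for the expectation over $X_*$. All constants depend only on $k$ and $R$.

\emph{Step 1: symmetry.} Equation (\ref{eq:gf}) is locally well posed in $C([0,1],L^2(\rho,\R^d))$. By uniqueness, its solution is equivariant under $\mathcal G\times O(D)$. Hence $x$ and $p$ stay in $\R^k$, their means vanish, and $\E_*[px^T]$ is a scalar matrix on $\R^k$.

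Write $a=(a',a'')$ and $u=(u',u'')$. Equation (\ref{eq:grad}) and Gaussian integration by parts in $w''$ give
\[
\partial_ta'=\E_*\big[p\,\sigma(w'\cdot x+b)-w'\sigma'(w'\cdot x+b)\big],
\]
\[
u''(y)=-W(y)\,y'',\qquad W(y)=\int_0^t\E_*\,\Gamma(x_{t'},y)\,dt' .
\]
Here $x_{t'}$ is the position at the same depth and at training time $t'$.

The field $u'$ is odd in $y'$. If $-I\in\mathcal G$, this follows from equivariance. If $\kappa=0$, it follows because $\E_*p=0$ makes $a'$ odd in $w'$.

Since $a'$ depends only on $(w',b)$, we can regard $u'$ as a function of $(y',|y''|)\in\R^{k+1}$ that is even in the last variable. Its derivatives up to order three are bounded by $C\|a'\|$, with $C$ independent of $d$. Let $\nabla'$ and $\dv'$ act on $y'$. By equivariance, $\nabla'u'(0)=\beta I$ for a scalar $\beta=\beta(t,\tau)$. Parity then gives
\begin{equation}
\label{eq:odd}
\begin{gathered}
u'(y)=\beta y'+O(\|a'\||y|^2|y'|),\qquad\nabla'u'(y)=\beta I+O(\|a'\||y|^2),\\
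|\nabla'\dv'u'(y)|\le C\|a'\||y| .
\end{gathered}
\end{equation}

\emph{Step 2: rescaled variables.} Define
\[
r(t,\tau)=\omega\exp\Big(-\int_\tau^1\beta\Big),\qquad\mu(t)=\log\frac{r(t,0)}\omega,\qquad X=\frac xr,\qquad Y=rp .
\]
Then $X|_{\tau=1}=X_*$ and $Y|_{\tau=0}=e^{2\mu}X|_{\tau=0}$. At $t=0$ we have $X=Y=X_*$ and $r=\omega$.

Fix a small constant $\vartheta>0$, and let $\varepsilon\le\vartheta$. Consider a time interval $[0,t_1]$ on which
\begin{equation}
\label{eq:boot}
|X-X_*|\le\vartheta,\qquad|Y-X_*|\le\vartheta,\qquad|\mu|\le\vartheta,\qquad r\le2\omega
\end{equation}
for all depths and all data points. We will improve each of these bounds. The constants below do not depend on $\vartheta$.

Put $\pi=\frac1k\E_*[X\cdot Y]-1$, so that $\pi=O(\vartheta)$. Expand $\partial_ta'$ in $x$. The terms containing $\sigma''(b)$ vanish, either because $b=0$ or by the symmetry $X_*\mapsto-X_*$. Therefore
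\begin{equation}
\label{eq:aprime}
\partial_ta'=\pi\,\sigma'(b)w'+O(r^2)\quad\text{in }L^2(\rho),\qquad\|a'\|\le C\vartheta t .
\end{equation}

Differentiating (\ref{eq:Gamma}) gives
\[
\nabla_y\Gamma(x,y)=-\Gamma^3\big[(1+\kappa^2+|x|^2)y-(\kappa^2+x\cdot y)x\big].
\]
The term $\kappa^2\Gamma^3x$ is zero if $\kappa=0$. Otherwise it averages to $O(\omega^2|y|)$, by the symmetry $x\mapsto-x$. Consequently, for $y\in\R^k$ with $|y|\le C\omega$,
\[
\nabla'W(y)=-c_\kappa t\,y+O(\omega^2t|y|),\qquad c_\kappa=(1+\kappa^2)h_0^3 .
\]
On $\R^k$ we have $\dv u=\dv'u'-DW$. Equations (\ref{eq:adjoint}), (\ref{eq:odd}) and (\ref{eq:aprime}) now yield
\begin{equation}
\label{eq:XY}
\partial_\tau X=O(\vartheta tr^2),\qquad\partial_\tau Y=Dtr^2\big(c_\kappa X+O(\vartheta)\big).
\end{equation}

Since $\beta=\frac1k\E[\sigma'(b)\,w'\cdot a']$, formula (\ref{eq:linear}) gives the exact expression
\begin{equation}
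\label{eq:betadot}
\partial_t\beta=\frac1k\E_*\big[h(|x|)(X\cdot Y-k)-|x|h'(|x|)\big].
\end{equation}
Both $h(|x|)$ and $|x|h'(|x|)$ are smooth functions of $|x|^2$, and
\[
\partial_\tau|x|^2=2x\cdot u'(x)=O(\vartheta tr^2).
\]
Differentiating (\ref{eq:betadot}) in $\tau$ and using (\ref{eq:XY}), we find
\begin{equation}
\label{eq:force}
\partial_\tau\partial_t\beta=Dtr^2\big(h_0c_\kappa+O(\vartheta)\big)\ge cDtr^2 ,
\end{equation}
provided that $\vartheta$ is small enough.

\emph{Step 3: the hidden states shrink.} Let
\[
\Theta=\log(r/\omega)-(1-\tau)\mu .
\]
This function vanishes at $t=0$ and at $\tau=0,1$, and it satisfies $\partial_t\partial_\tau^2\Theta=\partial_\tau\partial_t\beta$. By (\ref{eq:force}), $\Theta$ is convex in $\tau$, and hence nonpositive. Inverting $\partial_\tau^2$ with zero boundary values gives
\[
\partial_t\Theta(\tau)\le-cD\omega^2t\int_0^1\min(\tau,\tau')\big(1-\max(\tau,\tau')\big)e^{2\Theta(\tau')}d\tau' .
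\]
By convexity, $\Theta\ge\Theta(\tau)$ on at least one of the intervals $[0,\tau]$ and $[\tau,1]$. On either interval, the kernel has integral at least $\tau^2(1-\tau)^2/2$. Thus
\[
\partial_te^{-2\Theta}\ge cD\omega^2t\,\tau^2(1-\tau)^2 .
\]
Integrating in $t$, and then in $\tau$, we obtain
\begin{equation}
\label{eq:shrink}
r^2\le\frac{e^{2\vartheta}\omega^2}{1+cD\omega^2t^2\tau^2(1-\tau)^2},\qquad
Dt\int_0^1r^2d\tau\le C\sqrt D\,\omega\le C\varepsilon .
\end{equation}

\emph{Step 4: closing the bounds.} By (\ref{eq:XY}) and (\ref{eq:shrink}),
\[
X=X_*+O(\varepsilon),\qquad Y=e^{2\mu}X_*+O(\varepsilon),\qquad\pi=e^{2\mu}-1+O(\varepsilon).
\]
Equation (\ref{eq:betadot}) gives $\partial_t\beta=h_0\pi+O(\omega^2)$. Therefore
\[
\dot\mu=-\int_0^1\partial_t\beta\,d\tau=-h_0(e^{2\mu}-1)+O(\varepsilon),\qquad\mu(0)=0 .
\]
It follows that $|\mu|\le C\varepsilon$, and then $|Y-X_*|\le C\varepsilon$.

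For $\varepsilon_0$ small enough, all the inequalities in (\ref{eq:boot}) are strictly improved. They also keep $\partial_ta$ bounded. Hence the solution is global, and these estimates hold for all $t$. In particular $|\pi|\le C\varepsilon$, so (\ref{eq:aprime}) improves to
\begin{equation}
\label{eq:afinal}
\sup_\tau\|a'_\tau\|\le C\varepsilon t .
\end{equation}

If $x$ and $\tilde x$ are the trajectories of two independent data points, then
\[
-\frac{dL}{dt}\ge\int_0^1\|\partial_ta''\|^2d\tau=D\int_0^1\E\,\Gamma(x,\tilde x)\,d\tau\ge cD .
\]
Returning to the original training time gives the stated bound on the loss.

\emph{Step 5: the generated distribution.} Let $z\sim\N$. By Markov's inequality, with probability at least $1-C\varepsilon$,
\[
|z'|\le\varepsilon^{-1/2},\qquad\omega|z''|\le1 .
\]
Fix such a $z$. Let $y$ be the trajectory starting at $\omega z$, and put $Z=y'/r$, so that $Z|_{\tau=0}=e^{-\mu}z'$.

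Since $W\ge0$, the norm $|y''|$ is nonincreasing in depth. As long as $|Z|\le2\varepsilon^{-1/2}$, we have $|y|\le2$, and (\ref{eq:Gamma}) gives $W(y)\ge ct$. Thus
\[
|y''(\tau)|\le\omega|z''|e^{-ct\tau}.
\]
By (\ref{eq:odd}) and (\ref{eq:afinal}),
\[
|\partial_\tau Z|\le C\varepsilon t\big(\varepsilon^{-1}r^2+e^{-2ct\tau}\big)|Z| .
\]
By (\ref{eq:shrink}), the coefficient of $|Z|$ has integral at most $C\varepsilon$ over $[0,1]$, uniformly in $t$. So the assumed bound on $Z$ persists to $\tau=1$. In the original spatial units, we conclude that
\[
|G_t(z)'-z'|\le C\varepsilon|z'|,\qquad|G_t(z)''|\le e^{-ct}|z''| .
\]
Both bounds on $d_{BL}$ follow by coupling. Finally, projection does not increase $W_2$, so
\[
W_2(P_t,P_*)\ge d_{BL}(\N_k,\mathrm{pr}\#P_*)-C\varepsilon .
\]
The first term on the right is positive, because $P_*$ has compact support.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:simplex}]
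The model is rotation invariant, so we may assume that the points span $\R^k\times\{0\}$, with $k=n-1<d$. After centering and whitening, their Gram matrix is $nI-\mathbf 1\mathbf 1^T$. They therefore form a regular simplex of radius $\sqrt{n-1}$.

Its symmetry group acts by the standard representation of the permutation group on $n$ elements. This representation fixes no nonzero vector and commutes only with scalars, so Assumption \ref{ass} holds. The constants in Theorem \ref{thm:frozen}, and the distance from the simplex distribution to $\N_k$, depend only on $n$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{barboni}
{\sc Barboni, R., Peyr\'e, G., and Vialard, F.-X.}
On global convergence of ResNets: From finite to infinite width using linear parameterization.
arXiv:2112.05531 (2021).

\bibitem{bonnaire}
{\sc Bonnaire, T., Urfin, R., Biroli, G., and M\'ezard, M.}
Why diffusion models don't memorize: The role of implicit dynamical regularization in training.
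{\em Advances in Neural Information Processing Systems} (2025).

\bibitem{node}
{\sc Chen, R.~T.~Q., Rubanova, Y., Bettencourt, J., and Duvenaud, D.}
Neural ordinary differential equations.
{\em Advances in Neural Information Processing Systems} (2018).

\bibitem{cybenko}
{\sc Cybenko, G.}
Approximation by superpositions of a sigmoidal function.
{\em Mathematics of Control, Signals and Systems 2} (1989), 303--314.

\bibitem{dai}
{\sc Dai, B., and Wipf, D.}
Diagnosing and enhancing VAE models.
{\em International Conference on Learning Representations} (2019).

\bibitem{esteve}
{\sc Esteve, C., Geshkovski, B., Pighin, D., and Zuazua, E.}
Large-time asymptotics in deep learning.
arXiv:2008.02491 (2020).

\bibitem{jacot}
{\sc Jacot, A.}
Implicit bias of large depth networks: A notion of rank for nonlinear functions.
{\em International Conference on Learning Representations} (2023).

\bibitem{kaiser}
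{\sc Jacot, A., and Kaiser, A.}
Hamiltonian mechanics of feature learning: Bottleneck structure in leaky ResNets.
arXiv:2405.17573 (2024).

\bibitem{koehler}
{\sc Koehler, F., Mehta, V., Zhou, C., and Risteski, A.}
Variational autoencoders in the presence of low-dimensional data: Landscape and implicit bias.
arXiv:2112.06868 (2021).

\bibitem{li}
{\sc Li, Q., Lin, T., and Shen, Z.}
Deep learning via dynamical systems: An approximation perspective.
{\em Journal of the European Mathematical Society 25} (2023), 1671--1709.

\bibitem{loaiza}
{\sc Loaiza-Ganem, G., Ross, B.~L., Cresswell, J.~C., and Caterini, A.~L.}
Diagnosing and fixing manifold overfitting in deep generative models.
{\em Transactions on Machine Learning Research} (2022).

\bibitem{marzouk}
{\sc Marzouk, Y., Ren, Z., Wang, S., and Zech, J.}
Distribution learning via neural differential equations: A nonparametric statistical perspective.
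arXiv:2309.01043 (2023).

\bibitem{moser}
{\sc Moser, J.}
On the volume elements on a manifold.
{\em Transactions of the American Mathematical Society 120} (1965), 286--294.

\bibitem{ruthotto}
{\sc Ruthotto, L., and Treister, E.}
Explicit regularization for flow matching.
arXiv:2611.19587 (2026).

\bibitem{yang}
{\sc Yang, H.}
A mathematical framework for learning probability distributions.
arXiv:2212.11481 (2022).

\bibitem{potential}
{\sc Yang, H., and E, W.}
Generalization and memorization: The bias potential model.
{\em Mathematical and Scientific Machine Learning}, PMLR 145 (2022), 1013--1043.

\bibitem{gan}
{\sc Yang, H., and E, W.}
Generalization error of GAN from the discriminator's perspective.
{\em Research in the Mathematical Sciences 9} (2022).

\bibitem{zeno}
{\sc Zeno, C., Manor, H., Ongie, G., Weinberger, N., Michaeli, T., and Soudry, D.}
When diffusion models memorize: Inductive biases in probability flow of minimum-norm shallow neural nets.
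arXiv:2506.19031 (2025).

\end{thebibliography}

\end{document}
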